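\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf Consensus with a Single Damper for Generically Coupled Second-Order Systems on Non-Abelian Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consensus algorithm is studied for fully actuated mechanical systems on a connected Lie group, coupled over a connected undirected graph through a common tracking error function. Krishna, Khorrami and Tzes obtained local convergence on trees, by an argument that needs every agent to be damped in every direction. We prove that on a non-abelian group one fully damped agent is enough, once the error function has received an arbitrarily small generic perturbation. The same function serves all graphs, weights, inertias and positions of the damper. Consensus attracts every state whose energy is below the first nonzero critical value. For a suitable error function, which we construct on every such group, it attracts almost every state when the graph is a tree. On an abelian group, no error function makes one damped agent sufficient for all networks. In the non-abelian case, if the gyroscopic terms are cancelled, even one damper of rank one gives position and velocity consensus below an explicit energy level. The results are applied to attitude consensus. The convergence is not exponential in general.
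\end{abstract}

\section{Introduction}

A consensus algorithm brings a group of agents to a common state using only what each agent learns from its neighbors. For mechanical agents, the standard design places a virtual spring on every edge of the communication graph and a virtual damper on every agent. The springs make agreement the state of least energy, and the dampers remove the excess. This paper asks how many of the dampers are needed when the agents move on a Lie group.

Much is known for particular spaces. Nair and Leonard \cite{NL} synchronize rigid bodies by energy shaping, with a dissipation term at each body. Almost global first-order algorithms for general graphs exist on $\mathrm{SO}(3)$ \cite{TAV} and on spheres \cite{MTG}. Recent second-order results include almost global leader-following on $\mathrm{SO}(3)$ over trees \cite{LFT}, hybrid global synchronization on $\mathrm{SE}(3)$ \cite{LWST}, and velocity-free synchronization by means of auxiliary dynamics \cite{ABT}. For groups with a bi-invariant metric, Seshan, Banavar and Mahindrakar \cite{SBM} prove local exponential consensus on connected graphs and almost global consensus on trees. They damp every agent and assume that a special Morse function exists. Krishna, Khorrami and Tzes \cite[Theorem 1]{KKT} remove the bi-invariant metric and obtain local asymptotic stability on trees. Their statement allows the common damping form to be semidefinite, but the conclusion then fails, since all agents can drift together along its kernel.

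Partial damping has been studied mainly in Euclidean space. For linear networks, convergence depends on the graph, the parameters and the location of the dampers \cite{K1,K2}. For nonlinear oscillators, the effect of a few heat baths is propagated using conditions on the graph \cite{CEHR} or differences between the springs \cite{CE}. Joly \cite{Joly} proves observation results for generic networks whose cells can be perturbed independently. None of these devices covers identical agents with identical springs on an arbitrary graph. In Euclidean space there is a real obstruction: two undamped agents can oscillate in opposite phase while their common neighbor stays at rest (see \cite{AD} on anti-synchrony).

We show that noncommutativity removes this obstruction. The controller keeps the form used in \cite{KKT}, and only its error function is perturbed. For almost every perturbation, the contributions are the following.
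\begin{enumerate}
\item On a connected non-abelian group, one fully damped agent stabilizes consensus on every connected graph, for all weights and inertias. The other agents need no velocity measurement, inertia model or controller state. The energy level obtained is optimal, and on trees it is twice that of \cite{KKT}. With a suitable error function, stability on trees is almost global (Theorem \ref{T1}).
\item On the same groups, with the gyroscopic terms cancelled as in \cite{KKT}, any nonzero damping gives position and velocity consensus below an explicit energy level. Rest is asymptotically stable exactly when the sum of the damping forms is definite (Theorem \ref{T2}).
\item With a fixed leader, any nonzero damping gives asymptotic stability. For a class of groups containing $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$, a suitable error function makes this almost global on trees in which the leader is a leaf (Theorem \ref{T3}).
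\end{enumerate}
Theorem \ref{T4} shows that neither noncommutativity nor genericity can be dropped.

The first step of the proof differentiates an output more times than there are unknowns. This idea comes from generic observability theory \cite{Aeyels,GK}. Here the edges cannot be perturbed independently, and the new step is an algebraic analysis of edges whose relative configurations coincide over a time interval.

Section \ref{S2} gives the model and the main results. Section \ref{S3} specializes them to attitude consensus, and Section \ref{S4} examines their sharpness. The proofs follow the conclusions.

\subsection*{Notations}
Throughout, $G$ is a connected Lie group of dimension $d\ge1$, with identity $e$ and Lie algebra $\g$. The left translate of $X\in\g$ to $g$ is written $gX$. Duality pairings are written $\langle\cdot,\cdot\rangle$, and $A^*$ is the dual of a linear map $A$. For a function $f$ on $G$ we put $\check f(x)=f(x^{-1})$, and we call $f$ symmetric if $\check f=f$. The $k$th derivative at $0$ of $Y\mapsto f(h\exp Y)$ is $D^kf(h)$.

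\section{Consensus Algorithms on Lie Groups}\label{S2}

Consider $n\ge2$ agents on a connected undirected graph, with weights $a_{ij}=a_{ji}>0$ on the edges and $a_{ij}=0$ otherwise. Agent $i$ has configuration $g_i\in G$, body velocity $v_i\in\g$ and inertia $\mathbb I_i:\g\to\g^*$. It obeys
\[
g_i'=g_iv_i,\qquad \mathbb I_iv_i'=\ad^*_{v_i}\mathbb I_iv_i+u_i .
\]
An \emph{error function} is a smooth, proper, symmetric function $\Psi:G\to[0,\infty)$ that vanishes exactly at $e$ and has positive definite Hessian there. Put $F(h)=D^1\Psi(h)\in\g^*$. The control input is
\begin{equation}\label{ctrl}
u_i=-\kappa\,\ad^*_{v_i}\mathbb I_iv_i-\frac1{\alpha_i}\Big(R_iv_i+\sum_ja_{ij}F(g_j^{-1}g_i)\Big),
\end{equation}
where $\kappa\in\{0,1\}$, $\alpha_i>0$, and $R_i:\g\to\g^*$ is symmetric and positive semidefinite. The law of \cite[Theorem 1]{KKT} has $\kappa=1$, common $\mathbb I_i$ and $R_i$, and all edge weights equal to $K_p$. With $M_i=\alpha_i\mathbb I_i$, the closed loop is
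\begin{equation}\label{cl}
g_i'=g_iv_i,\qquad M_iv_i'=(1-\kappa)\ad^*_{v_i}M_iv_i-\sum_ja_{ij}F(g_j^{-1}g_i)-R_iv_i .
\end{equation}
A \emph{network} is a choice of $n$, the graph, the weights, the $M_i$ and the $R_i$.

Equation \eqref{cl} is invariant under common left translations. It therefore descends to $Q\times\g^n$, where $Q=G^n/G\cong G^{n-1}$. Stability is understood in this space, where consensus at rest is a single point $x_*$. We call $x_*$ \emph{almost globally asymptotically stable} if it is asymptotically stable and attracts all states outside a null set. Define
\begin{equation}\label{energy}
V=\frac12\sum_{i,j}a_{ij}\Psi(g_j^{-1}g_i),\qquad E=V+\frac12\sum_i\langle M_iv_i,v_i\rangle,
\qquad\text{so that}\quad E'=-\sum_i\langle R_iv_i,v_i\rangle .
\end{equation}

We use the following levels, with $\inf\emptyset=\infty$.
\begin{itemize}
\item $\tau_L$ is the infimum of $\Psi$ over its critical points other than $e$.
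\item $\tau$ is the infimum of $V$ over its critical points other than consensus.
\item $\tau_f$ is the infimum of $V$ over configurations in which some edge has $h=g_j^{-1}g_i\ne e$ and $h^k=e$, where $k$ is $2$ or the length of a cycle of the graph.
\item $\tau_*=\min(\tau,\tau_f)$.
\end{itemize}

\begin{lemma}\label{L1}
We have $\tau_*>0$. On a tree, $\tau_*=\tau=a_{\min}\tau_L$, where $a_{\min}$ is the least edge weight.
\end{lemma}

Next we make genericity precise. An \emph{admissible family} is a family of error functions
\[
\Psi_c=\Psi_0+\sum_{m\ge1}c_m\varphi_m,\qquad c\in\prod_{m\ge1}[-\varepsilon_m,\varepsilon_m],\quad\varepsilon_m>0,
\]
with smooth symmetric $\varphi_m$, that has two properties.
\begin{itemize}
\item[(A1)] The series converges with all derivatives on compact sets, uniformly in $c$.
\item[(A2)] Given $K\ge1$, a finite set $S\subset G$ and a smooth symmetric $\psi$ vanishing near $e$, some finite linear combination of the $\varphi_m$ has the same $K$-jets as $\psi$ on $S$.
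\end{itemize}
``Almost every $c$'' refers to the product of the uniform probability measures. The family is \emph{polar} if the Hessian of each $\Psi_c$ has a negative direction at every critical point other than $e$.

\begin{lemma}\label{L2}
Every error function is the center $\Psi_0$ of an admissible family, and the $\varepsilon_m$ may be taken arbitrarily small. Every connected Lie group carries a polar admissible family.
\end{lemma}

Both lemmas are proved in Appendix A. In Theorems \ref{T1}--\ref{T3}, an admissible family is fixed and $\Psi=\Psi_c$.

\subsection*{Consensus objective I}
The first objective is agreement at rest:
\[
g_j^{-1}g_i\to e,\qquad v_i\to0\qquad\text{for all }i,j .
\]

\begin{theorem}\label{T1}
Let $G$ be non-abelian. For almost every $c$, the following hold for both values of $\kappa$ and for all networks in which at least one $R_i$ is positive definite.
\begin{itemize}
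\item[(a)] Every solution approaches the set of equilibria $\{\dd V=0,\ v=0\}$. The point $x_*$ is asymptotically stable and attracts $\{E<\tau\}$.
\item[(b)] If the family is polar and the graph is a tree, then $x_*$ is almost globally asymptotically stable.
\end{itemize}
For a given weighted graph, the following also holds after a further null set of parameters $c$ is discarded.
\begin{itemize}
\item[(c)] Almost every solution converges to an equilibrium at which the Hessian of $V$ is positive semidefinite.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

The exceptional set in (a) and (b) does not depend on the network. In particular, identical agents on highly symmetric graphs are covered. The level $\tau$ cannot be raised, since any larger sublevel set contains another equilibrium. In the setting of \cite{KKT} it equals $K_p\tau_L$, whereas the level stated there is $K_p\tau_L/2$. If all the $R_i$ are definite, (a) follows directly from LaSalle's principle, for every $G$ and $\Psi$.

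\subsection*{Consensus objective II}
The second objective allows a common final motion:
\[
g_j^{-1}g_i\to e,\qquad v_i-v_j\to0\qquad\text{for all }i,j .
\]
We use one condition on the damping and, for global statements, one on the group.
\begin{itemize}
\item[(D)] Either $G$ is non-abelian and some $R_i\neq0$, or $G$ is abelian and every $R_i\ne0$.
\item[(T)] There is no non-central $h\in G$ of finite order for which $\Ad_h$ is the identity on a nonzero ideal of $\g$.
\end{itemize}
Condition (T) holds if $\g$ is simple, if $G$ is abelian, or if $G$ is torsion-free. It also holds for $\mathrm{SE}(m)$, $m\ge2$. Indeed, every nonzero ideal of $\mathfrak{se}(m)$ contains the translations, and only translations act trivially on them.

\begin{theorem}\label{T2}
Let $\kappa=1$. For almost every $c$, the following hold for all networks satisfying (D).
\begin{itemize}
\item[(a)] Every solution starting in $\{E<\tau_*\}$ achieves objective II.
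\item[(b)] The point $x_*$ is asymptotically stable if and only if $\sum_iR_i$ is positive definite. In that case it attracts $\{E<\tau_*\}$.
\item[(c)] If (T) holds, then along every solution $\dd V\to0$ and $v_i-\Ad_{g_i^{-1}g_j}v_j\to0$ on every edge. Moreover, $\tau_*$ can be replaced by $\tau$ in (a) and (b).
\end{itemize}
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

Thus, on a non-abelian group, the total rank of the damping can be lowered from $nd$ to $1$. The law used for this objective in \cite[Theorem 2]{KKT} needs the velocities and accelerations of the neighbors, while \eqref{ctrl} needs neither.

\subsection*{Consensus objective III}
Add a leader, numbered $0$, with constant configuration $g_0$ and $v_0=0$. It is joined to at least one agent, and the graph of the agents $1,\dots,n$ is still connected. Its edges are included in the coupling sums and in the definitions of the levels. Now $Q=G^n$, and $x_*$ is the state in which all agents rest at $g_0$. The objective is
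\[
g_i\to g_0,\qquad v_i\to0\qquad\text{for all }i .
\]

\begin{theorem}\label{T3}
For almost every $c$, the following hold for both values of $\kappa$ and for all networks with a leader that satisfy (D).
\begin{itemize}
\item[(a)] The point $x_*$ is asymptotically stable and attracts $\{E<\tau_*\}$. If (T) holds, it attracts $\{E<\tau\}$.
\item[(b)] If (T) holds, the family is polar, and the graph including the leader is a tree, then $x_*$ is almost globally asymptotically stable.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix E. \end{proof}

\section{Attitude Consensus of Multiple Bodies}\label{S3}

Let $G=\mathrm{SO}(3)$ and $\Psi_0(h)=\frac12\operatorname{tr}P(I-h)$, with $P$ diagonal and with distinct positive diagonal entries. This function has four nondegenerate critical points, of which only $I$ is a local minimum \cite{Kod}. Let $p_m$ run through the monomials in the entries of $h$, and put
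\[
\varphi_m(h)=p_m(h)+p_m(h^\top)-2p_m(I).
\]
Hermite interpolation gives (A2), and symmetry gives $\dd\varphi_m(I)=0$. If the $\varepsilon_m$ are small enough, the $\Psi_c$ are real analytic and $C^2$-close to $\Psi_0$, so they form a polar admissible family.

Take $\kappa=0$ and $\alpha_i=1$, and write $\omega_i$ for the body angular velocities. The torques are
\[
u_1=-\sum_ja_{1j}F(g_j^\top g_1)-K_D\omega_1,\qquad u_i=-\sum_ja_{ij}F(g_j^\top g_i)\quad(i\ge2),
\]
with $K_D>0$. By Theorem \ref{T1}, for almost every $c$ they give almost global attitude consensus on every tree, for all inertia matrices. Only body $1$ carries rate gyros. If a fixed leader is attached to the tree as a leaf, Theorem \ref{T3} allows $K_D\omega_1$ to be replaced by $K_Dbb^\top\omega_1$, for any unit vector $b$. One single-axis gyro then serves the whole formation.

Theorem \ref{T1}(c) also gives almost global stability on graphs with cycles, whenever the Hessian of $V$ has a negative direction at every critical point other than consensus. For compact $G$, this property survives $C^2$-small changes of $V$ that keep consensus critical, because consensus is nondegenerate. Two cases follow, each for almost every $c$.
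\begin{itemize}
\item On a compact non-abelian group with a polar family, any connected graph can be used, with unit weights on a spanning tree and sufficiently small rational weights elsewhere.
\item On $\mathrm{SU}(2)=S^3$, the function $\Psi_0=1-\frac12\operatorname{tr}h$ has the property on every connected weighted graph \cite{MTG}. Any given weighted graph can therefore be used, with a sufficiently small admissible family about $\Psi_0$.
\end{itemize}

\section{Sharpness Studies}\label{S4}

The hypotheses can be tested on exact solutions of networks without a leader.

\begin{theorem}\label{T4}
In (a)--(c), let $\Psi$ be any error function.
\begin{itemize}
\item[(a)] Let $G$ be abelian and $n\ge3$. On a star with two identical undamped leaves of equal weight, objective II fails for some solutions of arbitrarily small energy, however the other agents are damped.
\item[(b)] Let $G$ be compact, let $\g$ not be simple, and let $\kappa=1$. Some network with nonzero damping has a solution along which $v_i-\Ad_{g_i^{-1}g_j}v_j\not\to0$ on some edge.
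\item[(c)] Let $G$ be unimodular, $\kappa=1$, and all $R_i=0$. Then objective II fails for almost every solution.
\item[(d)] The conclusion of (a) also holds on $\mathrm{SO}(3)$ for the unperturbed function $\Psi_0$ of Section \ref{S3} and diagonal inertias.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix F. \end{proof}

Hence a connected Lie group admits an error function for which one fully damped agent always suffices if and only if it is non-abelian. A compact one admits an error function for which any nonzero damping gives the global convergence of Theorem \ref{T2}(c) if and only if its Lie algebra is simple.

On any group, the linearization at $x_*$ of the network in (a) has an undamped mode in which the two leaves move oppositely. The stability in Theorem \ref{T1} is then a nonlinear effect, and it is not exponential.

\section*{Conclusions}
For generic error functions on a non-abelian Lie group, dissipation at one agent reaches every part of a connected network, regardless of its symmetries. This gives consensus on an optimal energy sublevel set, and almost global consensus on trees for polar families. The arguments use fixed undirected graphs and give no decay rate. Decay estimates, moving references and switching graphs are left open.

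\section*{Appendices}

\subsection*{A. Proofs of Lemmas \ref{L1} and \ref{L2}}

\begin{proof}[Proof of Lemma \ref{L1}]
Since the graph is connected, $V$ is proper on $Q$ and its only zero is a nondegenerate minimum. Thus $\tau>0$. The map $h\mapsto h^k$ is a local diffeomorphism at $e$, so $Z_k=\{h\ne e:h^k=e\}$ is closed. Hence $\Psi$ is bounded away from zero on $Z_k$, and $\tau_f>0$.

On a tree, the relative configurations along the edges are global coordinates on $Q$, and $V$ is a weighted sum of copies of $\Psi$ in separate variables. Therefore $\tau=a_{\min}\tau_L$. If $Z_2\neq\emptyset$, let $h$ minimize $\Psi$ on $Z_2$. For an inversion-invariant Riemannian metric, the gradient flow of $\Psi$ commutes with inversion, so it locally preserves $Z_2$. Minimality then forces $\dd\Psi(h)=0$. Hence $\Psi\ge\tau_L$ on $Z_2$, and $\tau_f\ge\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
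Choose countably many bump functions, compactly supported in charts of $G\setminus\{e\}$, such that every $h\ne e$ has bumps of arbitrarily small support that equal $1$ near $h$. Let $f_m$ run through their products with coordinate monomials, and put $\varphi_m=f_m+\check f_m$. Matching the jets of $\psi/2$ on $S\cup S^{-1}$ by a combination of the $f_m$ proves (A2). Choose $\varepsilon_m$ so that
\[
\varepsilon_m|\varphi_m|\le2^{-m-1}\Psi_0,\qquad \varepsilon_m\|\varphi_m\|_{C^m}\le2^{-m}.
\]
Then (A1) holds and $\frac12\Psi_0\le\Psi_c\le\frac32\Psi_0$, so each $\Psi_c$ is an error function. Smaller $\varepsilon_m$ work as well.

For the second assertion, fix a left-invariant metric with Laplace--Beltrami operator $\Delta$. We construct an error function $\Psi_0$ with $\Delta\Psi_0<0$ at every critical point other than $e$. Excluding local minima by a maximum principle is a classical device in motion planning \cite{CBW}. If $d=1$, take $x^2$ or $1-\cos x$.

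Let $d\ge2$, let $k(x,y)$ be the kernel of $(1-\Delta)^{-1}$, and put $u(x)=k(e,x)$ and $r(x)=\operatorname{dist}(e,x)$. We use the following standard facts \cite{Gri}, \cite[\S17.4]{Hor}. The kernel is symmetric and invariant under isometries. Away from $e$, the function $u$ is smooth and positive and satisfies $\Delta u=u$. Also $\int u\le1$. Finally, $u\to\infty$ and $\partial_ru\sim-C_dr^{1-d}$ as $r\to0$, with $C_d>0$.

It follows that $u(x^{-1})=k(x,e)=u(x)$, and likewise $r$ is symmetric. Interior elliptic estimates give $u(x)\le C\int_{B(x,1)}u$ for $r(x)\ge2$, with $C$ independent of $x$ by homogeneity. So $u\to0$ at infinity. Choose $r_0$ below the injectivity radius such that $\partial_ru<0$ for $0<r\le r_0$. Choose $s_0>0$ such that $1/u\ge2s_0$ on $\{r\ge r_0\}$.

Let $\chi$ be smooth and nondecreasing, zero near $0$, and equal to the identity on $[s_0,\infty)$. Let $\eta(r)$ be smooth, equal to $r^2$ near $0$, constant for $r\ge r_0$, and with $\eta'>0$ on $(0,r_0)$. Then
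\[
\Psi_0=\chi(1/u)+\eta(r)
\]
is an error function, and $\partial_r\Psi_0>0$ for $0<r<r_0$. At a critical point with $r\ge r_0$ we have $\dd u=0$, so $\Delta\Psi_0=-\Delta u/u^2=-1/u<0$.

The function $\rho=\max(|\nabla\Psi_0|,-\Delta\Psi_0)$ is thus continuous and positive on $G\setminus\{e\}$. Require also that $\varepsilon_m(|\nabla\varphi_m|+|\Delta\varphi_m|)\le2^{-m-1}\rho$ there. At a critical point $h\neq e$ of $\Psi_c$ we get $|\nabla\Psi_0|\le\rho/2$. Hence $\Delta\Psi_0=-\rho$ and $\Delta\Psi_c\le-\rho/2<0$, so the family is polar.
\end{proof}

\subsection*{B. Motions that dissipate no energy}

This appendix covers networks with and without a leader. A solution is \emph{silent} if it is defined on $\R$ and $R_iv_i\equiv0$ for all $i$. A silent solution also solves \eqref{cl} with all the $R_i$ replaced by zero.

Each edge gives two oppositely directed \emph{arcs}. For the arc $\ell=(j,i)$, which leaves $j$ and enters $i$, and for $w\in\g^n$, put
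\[
a_\ell=a_{ij},\qquad h_\ell=g_j^{-1}g_i,\qquad B_\ell w=w_i-\Ad_{h_\ell^{-1}}w_j,\qquad \xi_\ell=B_\ell v .
\]
Then $h_\ell'=h_\ell\xi_\ell$. Let $W_i=M_i^{-1}$ and $W=\operatorname{diag}(W_1,\dots,W_n)$. For the leader, set $w_0=0$ and $W_0=0$.

Given a solution and an open interval $I$, a \emph{moving class} is a nonempty set $C$ of arcs such that, for all $t\in I$:
\begin{itemize}
\item all $\ell\in C$ have the same value $h_\ell(t)=h(t)$, and no other arc has this value;
\item $h(t)\ne e$ and $\xi(t):=h(t)^{-1}h'(t)\ne0$.
\end{itemize}
Every arc $\ell$ with nonconstant $h_\ell$ belongs to a moving class. To see this, start with an interval on which $h_\ell\ne e$ and $\xi_\ell\neq0$. For each other arc in turn, either its value equals $h_\ell$ throughout, or the interval can be shrunk so that the two never agree.

Let $\delta_i^+$ and $\delta_i^-$ be the total weights of the arcs of $C$ entering and leaving $i$. With $A=\Ad_{h^{-1}}$, define
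\begin{equation}\label{BC}
B_Cw:=\sum_{\ell\in C}a_\ell B_\ell w=\sum_i(\delta_i^+-\delta_i^-A)w_i .
\end{equation}
An \emph{output} is a function $\Phi=\sum_{i=1}^n\langle\beta_i(g),v_i\rangle$, where the components of $\beta=(\beta_i)$ are polynomials of degree at most two in the entries of the matrices $\Ad_{h_\ell}$.

We shall use twice that, by Fubini's theorem, a Borel set of parameters $c$ is null if, for some $N$, all its sections in the variables $(c_1,\dots,c_N)$ are null. The sets concerned are projections of $\sigma$-compact sets, so they are Borel.

\begin{lemma}\label{L3}
For almost every $c$, the following holds for both values of $\kappa$, every network, every silent solution and every moving class $C$ on an interval $I$. If an output $\langle\beta,v\rangle$ vanishes on $I$, then $B_CW\beta=0$ on $I$.
\end{lemma}

\begin{proof}
There are countably many choices of the graph and $\kappa$, so fix them. Let $z$ collect the state $(g,v)$, the weights, the $M_i$ and the coefficients of the output. It ranges over a finite-dimensional manifold $\mathcal Z$. Put $K=\dim\mathcal Z+1$. Let $\Phi_k(z,c)$ be the $k$th time derivative of the output along \eqref{cl} with zero damping, and let $\Theta=(\Phi_1,\dots,\Phi_K)$.

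Fix $N$ and the $c_m$ with $m>N$. Consider the points $(z,c_1,\dots,c_N)$ at which $\Theta=0$ and $\partial\Theta/\partial(c_1,\dots,c_N)$ is surjective. They form a submanifold of dimension $\dim\mathcal Z+N-K<N$, so their projection to $\R^N$ is null. Taking the union over $N$, we find that almost every $c$ has this property:
\begin{equation}\label{good}
\Theta(z,c)=0\quad\Longrightarrow\quad\text{the vectors }\partial_{c_m}\Theta(z,c),\ m\ge1,\text{ do not span }\R^K.
\end{equation}

Put $w=W\beta$. For any smooth $f$ on $G$, define
\[
\Lambda_k(f)=\sum_\ell a_\ell D^kf(h_\ell)[\xi_\ell,\dots,\xi_\ell,B_\ell w],
\]
where the sum is over all arcs. Reversing an arc replaces $h_\ell$ by $h_\ell^{-1}$ and $B_\ell$ by $-\Ad_{h_\ell}B_\ell$. Since $\check f(h\exp Y)=f(h^{-1}\exp(-\Ad_hY))$, we get $\Lambda_k(\check f)=\Lambda_k(f)$. Moreover,
\begin{equation}\label{top}
\Phi_k=-\tfrac12\Lambda_k(\Psi)+P_k,
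\end{equation}
where $P_k$ depends smoothly on $z$ and on the $(k-1)$-jets of $\Psi$ at the points $h_\ell$. For $k=1$, this holds because the only term of $\Phi_1$ containing $\Psi$ is $-\dd V(gw)$. Differentiating \eqref{top} gives the case $k+1$, because the vector field involves only first derivatives of $\Psi$.

Let $c$ satisfy \eqref{good}. Suppose the output vanishes on $I$ but $B_Cw\neq0$ at some time in $I$. Let $z$ be the corresponding point, so that $\Theta(z,c)=0$. Choose $\lambda\in\g^*$ with $\lambda(\xi)\ne0$ and $\lambda(B_Cw)\ne0$. For $1\le k\le K$, choose a smooth $f_k$ with $f_k(h\exp Y)=\lambda(Y)^k$ for small $Y$. Take its support to avoid $e$ and all $h_\ell$ with $\ell\notin C$.

The set of arc values is closed under inversion. So the symmetric function $\psi_k=f_k+\check f_k$ has zero $(k-1)$-jet at every $h_\ell$, and
\[
\tfrac12\Lambda_k(\psi_k)=\Lambda_k(f_k)=k!\,\lambda(\xi)^{k-1}\lambda(B_Cw)\ne0 .
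\]
This remains valid when $h=h^{-1}$. By \eqref{top}, varying $\Psi$ in the direction $\psi_k$ leaves $\Phi_1,\dots,\Phi_{k-1}$ unchanged and changes $\Phi_k$ at a nonzero rate. These $K$ variations of $\Theta$ span $\R^K$. Since $\Theta$ depends only on $K$-jets at the $h_\ell$, (A2) shows that each variation is a combination of the $\partial_{c_m}\Theta$. This contradicts \eqref{good}.
\end{proof}

From now on, $c$ is as in Lemma \ref{L3}.

\begin{lemma}\label{L4}
Consider a silent solution, an agent $r$, and a nonzero subspace $\mathfrak d\subset\g$ such that $\langle M_rX,v_r\rangle\equiv0$ for all $X\in\mathfrak d$. Let $C$ be a moving class on $I$ with an arc at $r$.
\begin{itemize}
\item[(a)] We have $\delta_r^+>0$, $\delta_r^->0$, and $\delta_r^-AX=\delta_r^+X$ for all $X\in\mathfrak d$.
\item[(b)] If $G$ is non-abelian, then $C$ contains a directed cycle.
\item[(c)] If $C$ contains a directed cycle of length $k\ge2$, then for $t\in I$ the element $h(t)$ is non-central, $h(t)^k=e$, and $\Ad_{h(t)}$ is the identity on the ideal generated by $\mathfrak d$.
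\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{L3} to the output $\langle M_rX,v_r\rangle$. By \eqref{BC}, $(\delta_r^+-\delta_r^-A)X=0$. Since $A$ is invertible and $\delta_r^++\delta_r^->0$, both weights are positive.

\emph{An invariance property.} Let $\mathcal M$ be the space of functions of $x\in G$ that are affine in $\Ad_{x^{-1}}$. It is finite-dimensional and invariant under left and right translations. Let $\mathcal I\subset\mathcal M$ consist of the functions that vanish on $h(I)$.

Take $\phi\in\mathcal I$ and put $p=D^1\phi$, which is linear in $\Ad_{x^{-1}}$. Then
\[
\frac{\dd}{\dd t}\sum_{\ell\in C}a_\ell\phi(h_\ell)=\sum_{\ell\in C}a_\ell\langle p(h_\ell),B_\ell v\rangle
\]
is an output that vanishes on $I$. Its coefficient there is $\beta=B_C^*p(h)$. Lemma \ref{L3} gives
\[
\langle\beta,W\beta\rangle=\langle p(h),B_CW\beta\rangle=0,
\]
so $\beta=0$. By \eqref{BC}, $\langle p(h),\delta_i^+Y-\delta_i^-AY\rangle=0$ on $I$ for every $i\ne0$ and $Y\in\g$.

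This says that $\mathcal I$ is preserved by the generator of the one-parameter group
\[
(T_s\phi)(x)=\phi\big(\exp(-s\delta_i^-Y)\,x\,\exp(s\delta_i^+Y)\big)
\]
of linear maps of $\mathcal M$. Since $\mathcal M$ is finite-dimensional, $T_s\mathcal I=\mathcal I$. As $G$ is connected, we obtain two consequences.
\begin{itemize}
\item[(I1)] If exactly one of $\delta_i^+,\delta_i^-$ vanishes for some $i\ne0$, then $\mathcal I$ is invariant under all left translations or under all right translations. Hence $\mathcal I=0$.
\item[(I2)] If $\delta_i^+=\delta_i^->0$ for some $i\neq0$, then $\mathcal I$ is invariant under conjugation.
\end{itemize}

(b) Suppose $C$ has no directed cycle. The directed graph formed by its arcs then has a source and a different sink. One of them is not the leader, so $\mathcal I=0$ by (I1).

Starting at $r$, follow arcs of $C$ backwards until first reaching a vertex $j$ that is the leader or has $\delta_j^+=0$. By (a), at least one step is taken. Let $\ell=(j,i)$ be the last arc used. Then $i\ne0$, $\delta_i^->0$ and $\delta_j^+W_j=0$.

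Let $a_C$ be the total weight of $C$. All arcs of $C$ have the same $\xi$, so for each $\mu\in\g^*$ the output $\langle\mu,(a_CB_\ell-B_C)v\rangle$ vanishes on $I$. Lemma \ref{L3} gives $a_CB_CWB_\ell^*=B_CWB_C^*$. Therefore the operator
\[
B_\ell WB_C^*=W_i(\delta_i^+-\delta_i^-A^*)-AW_j(\delta_j^+-\delta_j^-A^*)
=\delta_i^+W_i-\delta_i^-W_iA^*+\delta_j^-AW_jA^*
\]
is symmetric. The first and last terms on the right are symmetric, so $W_iA^*=AW_i$ on $I$.

The entries of $W_iA^*-AW_i$ are linear in $A$, and $\mathcal I=0$. The identity therefore holds with $A=\Ad_x$ for every $x\in G$. Differentiating at $e$, we see that every $\ad_Y$ is self-adjoint for the inner product $M_i$. The trilinear form $\langle M_i[Y_1,Y_2],Y_3\rangle$ is then skew in its first two arguments and symmetric in its last two. Such a form is zero, since a cyclic permutation of the arguments reverses its sign and has order three. Hence $\g$ is abelian, and so is $G$.

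(c) Multiplying the arc values around the cycle gives $h^k=e$, so $A^k=1$. Differentiating $h^k=e$ gives $(1+A+\dots+A^{k-1})\xi=0$. As $\xi\ne0$, we have $A\ne1$, so $h$ is not central.

By (a), $\delta_r^+/\delta_r^-$ is a positive eigenvalue of $A$, so it equals $1$. Thus, for $X\in\mathfrak d$, the components of $x\mapsto\Ad_{x^{-1}}X-X$ lie in $\mathcal I$. By (I2), they vanish at all conjugates of $h(t)$. So $\Ad_{h(t)}$ fixes $\Ad_yX$ for all $y\in G$, and these vectors span the ideal generated by $\mathfrak d$.
\end{proof}

\begin{lemma}\label{L5}
Along a silent solution, all $h_\ell$ are constant in each of the following cases:
\begin{itemize}
\item[(i)] $G$ is non-abelian and some $R_i$ is positive definite;
\item[(ii)] (D) and (T) hold;
\item[(iii)] (D) holds and $V<\tau_f$ along the solution.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G$ be non-abelian. Choose $r$ with $R_r\ne0$, and with $R_r$ definite in case (i). Then $v_r$ stays in the proper subspace $U=\ker R_r$. Let $\mathfrak d$ be the $M_r$-orthogonal complement of $U$.

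Suppose an arc at $r$ has nonconstant value. By Lemma \ref{L4}(b), its moving class contains a simple directed cycle. The length of this cycle is $2$ or the length of a cycle of the graph. Now Lemma \ref{L4}(c) contradicts (T) in case (ii), and the definition of $\tau_f$ in case (iii). In case (i) we have $\mathfrak d=\g$, so it gives a non-central $h$ with $\Ad_h=1$, which is impossible in a connected group.

So all arcs at $r$ have constant values. Each neighboring agent $j$ then has $v_j=\Ad_{g_j^{-1}g_r}v_r$, which stays in a fixed subspace of the same dimension as $U$. The argument applies again at $j$, and by connectedness at every agent. This covers all arcs, including those at the leader.

If $G$ is abelian, (D) allows Lemma \ref{L4}(a) to be applied at every agent met by a moving class. As $A=1$, it gives $\delta_i^+=\delta_i^-$ for all agents, and by summation for the leader too. The class therefore contains a directed cycle. Lemma \ref{L4}(c) then produces a non-central element, which is absurd.
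\end{proof}

Finally, $E$ is proper on $Q\times\g^n$, vanishes only at $x_*$, and is nonincreasing by \eqref{energy}. Thus solutions exist for all $t\geq0$, and $x_*$ is stable. By LaSalle's principle, every solution has a compact connected $\omega$-limit set, made up of bounded silent solutions with energy at most $E(0)$.

\subsection*{C. Proof of Theorem \ref{T1}}

\begin{proof}
(a) On a silent solution, the fully damped agent is at rest. By Lemma \ref{L5}(i), all agents are at rest, and then \eqref{cl} gives $\dd V=0$. So every $\omega$-limit set consists of equilibria. The only equilibrium with $E<\tau$ is $x_*$.

(c) Fix the weighted graph. We first show that, for almost every $c$, the function $V$ has countably many critical points in $Q$.

Partition $Q$ according to which of the equalities $h_\ell=h_{\ell'}$ and $h_\ell=e$ hold. Each piece is a real-analytic subset of an open set, and hence a countable union of submanifolds \cite{BM}. Let $S$ be one of these submanifolds. Write $V_\psi$ for the potential in \eqref{energy} built from a symmetric function $\psi$.

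A nonzero vector $\zeta\in T_qS$ changes some $h_\ell$ at a nonzero left-trivialized rate $\xi$, because the $h_\ell$ together immerse $Q$. Since the equalities are constant on $S$, we have $h_\ell(q)\neq e$, and all arcs with this value change at the same rate. Take $\psi_1$ as in the proof of Lemma \ref{L3}, with $\lambda(\xi)\ne0$. Then $\dd V_{\psi_1}(\zeta)$ is a positive multiple of $\lambda(\xi)$. By (A2), the differentials of the $V_{\varphi_m}|_S$ therefore span $T_q^*S$.

Let $S_N\subset S$ be the open set on which the first $N$ of them span. Fix the $c_m$ with $m>N$. By the parametric transversality theorem, $V|_{S_N}$ is a Morse function for almost every $(c_1,\dots,c_N)$. Taking the union over $N$ and $S$ proves the countability claim.

A connected countable subset of a manifold is a point. By (a), every solution thus converges to one equilibrium. At an equilibrium, let $H$ be the Hessian of $V$ on $G^n$, and put $M=\operatorname{diag}(M_i)$ and $R=\operatorname{diag}(R_i)$. The linearization of \eqref{cl} is $Mq''+Rq'+Hq=0$.

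Suppose $H$ has a negative direction. The symmetric matrix $s^2M+sR+H$ is positive definite for large $s$, so it is singular for some $s>0$. The corresponding eigenvector $(q,sq)$ has a nonzero velocity component, so it survives in the quotient $Q\times\g^n$.

We conclude by the usual saddle-avoidance argument. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the states whose forward orbits stay near an equilibrium with a positive eigenvalue lie in a $C^1$ submanifold of positive codimension. The set attracted to that equilibrium lies in the preimages of this submanifold under the integer-time maps. These maps are local diffeomorphisms, so the set is null. A countable union of such sets is null, which proves (c).

(b) Apply the countability claim to a single edge. For almost every $c$, the function $\Psi_c$ has countably many critical points. On any weighted tree, $V$ is a sum of positive multiples of $\Psi_c$ in separate variables. So its critical set is countable, and by polarity each critical point other than consensus has a negative Hessian direction. The argument for (c) now applies to all trees, weights and inertias at once.
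\end{proof}

\subsection*{D. Proof of Theorem \ref{T2}}

\begin{proof}
Assume $E(0)<\tau_*$ or (T), and take a solution in the $\omega$-limit set. By Lemma \ref{L5}, all $h_\ell$ are constant, so all $\xi_\ell$ vanish. Since $\kappa=1$ and the solution is silent, \eqref{cl} shows that each $v_i'$ is constant. Boundedness forces $v_i'=0$, and hence $\dd V=0$.

If also $E(0)<\tau$, this critical point is consensus, and $\xi_\ell=0$ means that all $v_i$ equal a common $\bar v$. This proves (a), the convergence statement in (c), and (a) with $\tau$ under (T).

Silence gives $\sum_iR_i\bar v=0$. If the sum is definite, then $\bar v=0$ and the solution converges to $x_*$. Otherwise, every $\bar v$ in its kernel lies in the kernel of each $R_i$. Then $g_i=\exp(t\bar v)$, $v_i=\bar v$ is a solution for arbitrarily small $\bar v\ne0$, so $x_*$ is not asymptotically stable. This proves (b) and completes (c).
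\end{proof}

\subsection*{E. Proof of Theorem \ref{T3}}

\begin{proof}
Assume $E(0)<\tau_*$ or (T). By Lemma \ref{L5}, all $\xi_\ell$ vanish on the $\omega$-limit set. Since $v_0=0$, all agents are at rest there, and \eqref{cl} gives $\dd V=0$. This proves (a). Under (T), every $\omega$-limit set consists of equilibria, so the proof of Theorem \ref{T1}(b) applies with $Q=G^n$ and gives (b).
\end{proof}

\subsection*{F. Proof of Theorem \ref{T4}}

\begin{proof}
We use Poincar\'e's recurrence theorem: if a flow preserves a smooth measure and a proper function, then almost every point is recurrent.

(a) For abelian $G$, symmetry gives $F(h^{-1})=-F(h)$. Let the two leaves have weight $a$ and $M_i=M$. Take a solution of
\[
h'=hv,\qquad Mv'=-aF(h).
\]
Place the two leaves at $h$ and $h^{-1}$, and all other agents at rest at $e$. The forces on the center cancel, so this solves \eqref{cl}. The system for $(h,v)$ preserves volume and energy. Hence it has recurrent solutions of arbitrarily small energy with $v(0)\ne0$. Along these, the velocity of a leaf relative to the center does not tend to zero.

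(b) The abelian case is covered by the proof of (a). Otherwise $\g=\mathfrak s\oplus\mathfrak a$, with $\mathfrak s$ a simple ideal and $\mathfrak a$ a nonzero ideal. The connected subgroup with Lie algebra $\mathfrak s$ is compact with finite center, so it contains a non-central element $s$ of some finite order $k$. Every conjugate of $s$ acts trivially on $\mathfrak a$.

Fix $0\ne X\in\mathfrak a$. Take $k$ agents on a cycle with unit weights, or on one edge if $k=2$. Let $M_i=M$ and $R_iv=\langle MX,v\rangle MX$. By symmetry, the set
\[
g_{i+1}=sg_i,\qquad v_1=\dots=v_k=:v
\]
is invariant. On it, all $g_i^{-1}g_{i+1}$ equal one element $h$ of the conjugacy class $\mathcal O$ of $s$.

Since $h$ commutes with $\exp tX$, symmetry of $\Psi$ gives $\langle F(h)+F(h^{-1}),X\rangle=0$. So the coupling force annihilates $X$, also when $k=2$, where $h=h^{-1}$. The condition $v\in X^\perp:=\ker MX$ is therefore invariant, and no energy is dissipated under it.

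On $\mathcal O\times X^\perp$, the velocity $h'=h(1-\Ad_{h^{-1}})v$ is an infinitesimal conjugation, and $v'$ depends only on $h$. The flow thus preserves the energy and the product of the invariant measure on $\mathcal O$ with Lebesgue measure. The map $1-\Ad_{h^{-1}}$ is nonzero and kills $X$, so it is nonzero on $X^\perp$. Hence some recurrent solution starts with $(1-\Ad_{h^{-1}})v\ne0$, and this quantity does not tend to zero.

(c) In the coordinates $y_i=g_1^{-1}g_i$ on $Q$, we have $y_i'=y_i(v_i-\Ad_{y_i^{-1}}v_1)$. For fixed $v$, this is the difference of a left-invariant and a right-invariant vector field. Both preserve Haar measure, since $G$ is unimodular. Also $v'$ does not depend on $v$. The flow therefore preserves volume and $E$. Almost every state is recurrent and is not in position consensus, so its solution fails objective II.

(d) For rotations $h$ about the first coordinate axis, $F(h)$ is parallel to that axis. The gyroscopic terms vanish for angular velocities along it. These motions form an invariant copy of \eqref{cl} on $\mathrm{SO}(2)$, to which (a) applies.
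\end{proof}

\begin{thebibliography}{99}
\bibitem{KKT} A. B. Krishna, F. Khorrami and A. Tzes, ``A consensus algorithm for second-order systems evolving on Lie groups,'' IEEE Conf. Decision and Control, 2025; arXiv:2508.17473.
\bibitem{NL} S. Nair and N. E. Leonard, ``Stable synchronization of rigid body networks,'' \emph{Networks and Heterogeneous Media}, vol. 2, no. 4, 2007.
\bibitem{TAV} R. Tron, B. Afsari and R. Vidal, ``Intrinsic consensus on SO(3) with almost-global convergence,'' IEEE Conf. Decision and Control, 2012.
\bibitem{MTG} J. Markdahl, J. Thunberg and J. Gon\c{c}alves, ``Almost global consensus on the $n$-sphere,'' \emph{IEEE Trans. Automat. Control}, vol. 63, 2018; arXiv:1609.04885.
\bibitem{LFT} Y. Li, J. Feng and A. Tayebi, ``A leader-follower approach for the attitude synchronization of multiple rigid body systems on SO(3),'' arXiv:2601.19086.
\bibitem{LWST} F. Lin, M. Wang, H. Su and A. Tayebi, ``Distributed hybrid feedback for global pose synchronization of multiple rigid body systems on SE(3),'' arXiv:2603.22773.
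\bibitem{ABT} M. Afshari, M. Boughellaba and A. Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752.
\bibitem{SBM} R. Seshan, R. N. Banavar and A. D. Mahindrakar, ``A unified framework for consensus and synchronization on Lie groups admitting a bi-invariant metric,'' arXiv:2209.00345.
\bibitem{K1} F. Koerts, M. B\"urger, A. van der Schaft and C. De Persis, ``Stability analysis of networked systems containing damped and undamped nodes,'' arXiv:1603.03477.
\bibitem{K2} F. Koerts, M. B\"urger, A. van der Schaft and C. De Persis, ``Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems,'' arXiv:1709.02629.
\bibitem{CEHR} N. Cuneo, J.-P. Eckmann, M. Hairer and L. Rey-Bellet, ``Non-equilibrium steady states for networks of oscillators,'' \emph{Electron. J. Probab.}, vol. 23, no. 55, 2018.
\bibitem{CE} N. Cuneo and J.-P. Eckmann, ``Controlling general polynomial networks,'' \emph{Comm. Math. Phys.}, vol. 328, 2014.
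\bibitem{Joly} R. Joly, ``Observation and inverse problems in coupled cell networks,'' \emph{Nonlinearity}, vol. 25, 2012; arXiv:1103.1720.
\bibitem{AD} M. Aguiar and A. Dias, ``Synchrony and anti-synchrony in weighted networks,'' arXiv:2006.14269.
\bibitem{Aeyels} D. Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control Optim.}, vol. 19, 1981.
\bibitem{GK} J.-P. Gauthier and I. Kupka, \emph{Deterministic Observation Theory and Applications}. Cambridge Univ. Press, 2001.
\bibitem{Kod} D. E. Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' \emph{Contemp. Math.}, vol. 97, 1989.
\bibitem{CBW} C. I. Connolly, J. B. Burns and R. Weiss, ``Path planning using Laplace's equation,'' IEEE Int. Conf. Robotics and Automation, 1990.
\bibitem{Gri} A. Grigor'yan, \emph{Heat Kernel and Analysis on Manifolds}. Amer. Math. Soc., 2009.
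\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem{BM} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, 1988.
\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\end{thebibliography}

\end{document}
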